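# The Price of Moment Ambiguity in Expected Residual Minimization for Stochastic Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected residual minimization (ERM) selects a decision for a stochastic variational inequality problem by minimizing the expectation of a merit function. Its distributionally robust version replaces the distribution by a few moments. We ask by what factor the expected residual must increase when only moments are known, if the merit function may be chosen freely. For mappings that are $\beta$-strongly monotone and $L$-Lipschitz in the decision and affine in the random vector, the best guarantee is exactly $(L/\beta)^2$, for any finite number of moments. It is attained by the regularized gap function with parameter $1/\beta$ and by a decision that uses only the mean. The matching lower bound holds for all merit functions, convex or not. Without the Lipschitz bound, a two-person game with three random parameters admits no finite guarantee, even when all moments are known.

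**AMS classification:** 90C33; 90C15; 44A60

## 1. Introduction

Let $S\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ be nonempty closed convex sets, and let $F\colon S\times\Xi\to\mathbb R^n$ be continuous. The stochastic variational inequality problem (SVIP) asks for a point $x^*\in S$ satisfying
$$
\langle F(x^*,\xi),x-x^*\rangle\ge0\quad\forall x\in S \tag{1}
$$
for almost every value of a random vector $\xi\in\Xi$. We write $\mathrm{VI}(\xi)$ for problem (1) with $\xi$ fixed.

Different realizations usually have different solutions, so a compromise is needed. The expected value (EV) model [13] solves the variational inequality for $\mathbb E[F(\cdot,\xi)]$. The ERM model of Chen and Fukushima [3] is
$$
\mathrm{(ERM)}\qquad \min_{x\in S}\ \mathbb E_P[f(x,\xi)].
$$
Here $f\colon S\times\Xi\to[0,\infty)$ is a *merit function*: it is Borel measurable in $\xi$, and $f(x,\xi)=0$ exactly when $x$ solves $\mathrm{VI}(\xi)$. A common choice [1, 17] is Fukushima's regularized gap function [12],
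$$
f_\alpha(x,\xi):=\max_{y\in S}\Big\{\langle F(x,\xi),x-y\rangle-\frac1{2\alpha}\|x-y\|^2\Big\},\qquad\alpha>0. \tag{2}
$$

Problem (ERM) requires the distribution $P$. Hori, Yamakawa, and Yamashita [15] removed this requirement with the distributionally robust model
$$
\mathrm{(DRERM)}\qquad \min_{x\in S}\ \sup_{P\in\mathscr P}\mathbb E_P[f(x,\xi)],
$$
where $\mathscr P$ is described by means and covariances, as in [8]. They take $f=f_\alpha$ and comment on the possibility of other merit functions. Their experiments compare the resulting decision with the ERM decision on strongly monotone games, with $\alpha$ equal to the reciprocal of the modulus of strong monotonicity.

This comparison suggests a question. *How close to the ERM optimum can a decision based on moments be guaranteed to come, and which merit function gives the best guarantee?* For $\rho\ge1$, we call $\hat x\in S$ **$\rho$-optimal for $P$** if $\mathbb E_P[f(\hat x,\xi)]$ is finite and
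$$
\mathbb E_P[f(\hat x,\xi)]\le\rho\,\mathbb E_P[f(x,\xi)]\quad\forall x\in S. \tag{3}
$$
We use a ratio because merit functions have no preferred scale.

Suppose that $F$ is affine in $\xi$, and $\beta$-strongly monotone and $L$-Lipschitz in $x$. With $\kappa:=L/\beta$, we obtain the following answer.

- For $f=f_{1/\beta}$, the EV solution is $\kappa^2$-optimal simultaneously for all distributions with the given mean and finite variance (Theorem 2.2).
- No smaller factor can be guaranteed by any merit function and any rule that uses finitely many moments (Theorem 2.6). This holds already for an affine mapping with bounded additive noise.
- If the Lipschitz bound is dropped, no finite factor can be guaranteed even from all moments (Theorem 3.3). The example is a game of the type studied in [15].

In this worst-case sense, the merit function and the parameter used in the experiments of [15] are optimal among all merit functions.

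The closest comparison of the EV and ERM models that we know is due to Chen, Zhang, and Fukushima [4]. It concerns solution sets and error bounds for monotone linear complementarity problems. Delage, Arroyo, and Ye [7] studied the value of knowing more than the mean in two-stage programs. Cristi, Russo, and Zhang [6] recently showed that even the full moment sequence gives no constant guarantee in newsvendor and pricing problems. In these works the loss is prescribed, whereas our lower bounds hold after it has been chosen as favorably as possible. Freedom to choose the loss is the theme of elicitation theory [11], which asks when a statistic exactly minimizes some expected loss. To our knowledge, neither side of the bound $\kappa^2$ has appeared before.

Section 2 proves the upper bound and the matching lower bound. Section 3 treats the two-person game, and Section 4 gives concluding remarks.

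We denote the Euclidean norm and the spectral norm by $\|\cdot\|$, the $i$-th unit vector by $e_i$, and the point mass at $b$ by $\delta_b$. For possibly signed measures, $P\sim_dP'$ means that all moments of order at most $d$, including the total mass, exist and agree; $d=\infty$ is allowed. Since (3) is unchanged when $P$ is rescaled, we also apply it to nonzero finite nonnegative measures.

## 2. Optimal ratio of moment-based decisions

We first bound the ratio for the regularized gap function, and then show that the bound cannot be improved. We work under the following conditions.

**Assumption 1.** There are constants $0<\beta\le L$ such that, for all $x,x'\in S$ and $\xi\in\Xi$:

(i) $F(x,\xi)=C(x)\xi+c_0(x)$, where $C(x)\in\mathbb R^{n\times m}$ and $c_0(x)\in\mathbb R^n$;

(ii) $\langle F(x,\xi)-F(x',\xi),x-x'\rangle\ge\beta\|x-x'\|^2$;

(iii) $\|F(x,\xi)-F(x',\xi)\|\le L\|x-x'\|$.

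By (ii), each $\mathrm{VI}(\xi)$ has exactly one solution [10, Theorem 2.3.3]. By (i), the EV solution for a distribution with mean $\mu_0$ is the solution of $\mathrm{VI}(\mu_0)$.

### 2.1. Upper bound for the regularized gap function

For $\alpha>1/(2\beta)$, define
$$
\rho_\alpha:=\frac{\alpha^2L^2}{2\alpha\beta-1}.
$$
Since $(\alpha\beta)^2\ge2\alpha\beta-1$, we have $\rho_\alpha\ge\kappa^2\ge1$, and $\rho_{1/\beta}=\kappa^2$.

The next lemma compares the gaps at two points. Its error term involving $F$ is affine in $\xi$, so it can be averaged. This use of a pointwise inequality resembles smoothness arguments for the price of anarchy [20].

**Lemma 2.1.** *Let Assumption 1 hold, and let $\alpha>1/(2\beta)$ and $0<\theta\le1/\rho_\alpha$. For all $x,\bar x\in S$ and $\xi\in\Xi$,*
$$
f_\alpha(x,\xi)\ge\theta f_\alpha(\bar x,\xi)+\langle F(\bar x,\xi),x-\bar x\rangle+\frac{2\alpha\beta-1-\theta\alpha^2L^2}{2\alpha}\|x-\bar x\|^2. \tag{4}
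$$

*Proof.* By continuity in $\theta$, we may assume $\theta<1$. Let $y$ attain the maximum defining $f_\alpha(\bar x,\xi)$, and put
$$
r:=\bar x-y,\qquad u:=x-\bar x,\qquad g:=F(x,\xi)-F(\bar x,\xi).
$$
The point $\bar x-\theta r$ belongs to $S$. Using it in (2) gives
$$
f_\alpha(x,\xi)\ge\langle F(\bar x,\xi)+g,u+\theta r\rangle-\frac{\|u+\theta r\|^2}{2\alpha}
=\theta f_\alpha(\bar x,\xi)+\langle F(\bar x,\xi),u\rangle+\frac{\Delta}{2\alpha},
$$
where
$$
\Delta:=2\alpha\langle g,u\rangle-\|u\|^2+2\theta\langle\alpha g-u,r\rangle+\theta(1-\theta)\|r\|^2.
$$
Completing the square, we obtain
$$
\begin{aligned}
(1-\theta)\Delta&=2\alpha\langle g,u\rangle-\|u\|^2-\theta\alpha^2\|g\|^2+\theta\|\alpha g-u+(1-\theta)r\|^2\\
&\ge(2\alpha\beta-1-\theta\alpha^2L^2)\|u\|^2\ \ge\ 0.
\end{aligned}
$$
Hence $\Delta\ge(1-\theta)\Delta$, and (4) follows. ∎

**Theorem 2.2.** *Let Assumption 1 hold, let $f=f_\alpha$ with $\alpha>1/(2\beta)$, and let $\bar x$ solve $\mathrm{VI}(\mu_0)$, where $\mu_0\in\Xi$. Then $\bar x$ is $\rho_\alpha$-optimal for every distribution on $\Xi$ with mean $\mu_0$ and finite second moments. In particular, it is $\kappa^2$-optimal when $\alpha=1/\beta$.*

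*Proof.* The expected gap is finite because $f_\alpha\le(\alpha/2)\|F\|^2$. Take expectations in (4) with $\theta=1/\rho_\alpha$, and use
$$
\mathbb E_P[\langle F(\bar x,\xi),x-\bar x\rangle]=\langle F(\bar x,\mu_0),x-\bar x\rangle\ge0.\qquad∎
$$

Taking suprema shows that $\bar x$ also solves (DRERM) within the factor $\rho_\alpha$ for every ambiguity set consisting of such distributions.

**Remark 1.** The mean may be inexact. Suppose, as in [8, 15], that $\|\Sigma_0^{-1/2}(\mathbb E_P[\xi]-\mu_0)\|^2\le\gamma_1$. For $\alpha=1/\beta$ and $\theta=(1-\varepsilon)/\kappa^2$ with $0<\varepsilon<1$, the last term of (4) is $(\beta\varepsilon/2)\|x-\bar x\|^2$. Young's inequality then yields
$$
\mathbb E_P[f_\alpha(\bar x,\xi)]\le\frac{\kappa^2}{1-\varepsilon}\left(\inf_{x\in S}\mathbb E_P[f_\alpha(x,\xi)]+\frac{\gamma_1\|C(\bar x)\Sigma_0^{1/2}\|^2}{2\beta\varepsilon}\right).
$$

**Remark 2.** Suppose that $F(x,\xi)=Mx+C\xi+c_0$, and let $M_s:=(M+M^\top)/2$. In the variable $M_s^{1/2}x$, the factor becomes $\|M_s^{-1/2}MM_s^{-1/2}\|^2$. This is the degree of asymmetry used by Perakis [19], and it equals one for symmetric $M$.

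### 2.2. Lower bound for arbitrary merit functions

We now show that $\kappa^2$ is the best possible factor. The argument uses only the zero set of the merit function, through the following observation.

**Lemma 2.3.** *Let Assumption 1(ii) hold, and let $s\in S$ solve $\mathrm{VI}(\xi)$ for $P'$-almost every $\xi$. If $P$ and $P'$ have a common $\rho$-optimal point, then $s$ is $\rho$-optimal for $P$.*

*Proof.* A common point $\hat x$ satisfies $\int f(\hat x,\xi)\,dP'\le\rho\int f(s,\xi)\,dP'=0$. Thus it solves $\mathrm{VI}(\xi)$ for $P'$-almost every $\xi$, and uniqueness gives $\hat x=s$. ∎

Our instance is built on a planar spiral whose radius grows by a factor of almost $\kappa$ at each step. A guarantee $\rho$ will allow the merit function to grow by at most $\rho$ per step. It will also force the merit function to grow at least as fast as the squared radius. To make both comparisons valid for higher moments, we replace every point of the spiral by many copies. We describe this replication first.

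Fix $\kappa>1$ and an integer $d\ge1$, and let
$$
M_0:=\begin{bmatrix}1&-\omega\\ \omega&1\end{bmatrix},\qquad\omega:=\sqrt{\kappa^2-1}.
$$
Then $\langle M_0z,z\rangle=\|z\|^2$ and $M_0M_0^\top=M_0^\top M_0=\kappa^2I$. Let $V\subset\mathbb R^2$ and $\mathcal Q\subset\mathbb R^V$ be finite sets, to be specified later, and put
$$
B:=\max_{q\in\mathcal Q,\,v\in V}|q_v|,\qquad T:=B+1+\max_{u,v\in V}|\langle M_0v,u-v\rangle|.
$$
For a positive integer $N$, let $m:=N|V|$, and index the coordinates of $\mathbb R^m$ by $(v,i)\in V\times\{1,\dots,N\}$. Define
$$
\begin{gathered}
s^{v,i}:=(v,e_{v,i})\in\mathbb R^2\times\mathbb R^m,\qquad S:=\operatorname{conv}\{s^{v,i}\},\qquad\Xi:=[-B,T+d]^m,\\
F((x',x''),\xi):=(M_0x',\ x''+\xi).
\end{gathered}\tag{5}
$$
The set $S$ is a simplex, and Assumption 1 holds with $\beta=1$ and $L=\kappa$. For distinct vertices,
$$
\langle F(s^{v,i},\xi),s^{u,j}-s^{v,i}\rangle=\langle M_0v,u-v\rangle-1+\xi_{u,j}-\xi_{v,i}. \tag{6}
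$$
The vertex $s^{v,i}$ solves $\mathrm{VI}(\xi)$ exactly when (6) is nonnegative for all other vertices. By the choice of $T$, expression (6) is nonnegative whenever $\xi_{v,i}\le B$ and $\xi_{u,j}\ge T$.

Let $\lambda$ be the uniform distribution on $\{T,T+1,\dots,T+d\}$. Given $q\in\mathcal Q$, generate $\xi$ as follows. Choose independent uniform indices $I_v\in\{1,\dots,N\}$ for $v\in V$, set $\xi_{v,I_v}:=q_v$, and draw all other coordinates independently from $\lambda$. For a merit function $f$ and $u\ne v$, define
$$
\bar f_v(q):=\mathbb E[f(s^{v,I_v},\xi)],\qquad a_{vu}(q):=\langle M_0v,u-v\rangle-1+q_u-q_v.
$$
We say that $v$ *wins at* $q$ if $a_{vu}(q)\ge0$ for every $u\neq v$. By (6),
$$
\bar f_v(q)=0\quad\Longleftrightarrow\quad v\text{ wins at }q. \tag{7}
$$

Fix $u\ne v$ and condition on $(I_u,I_v)$. The law of $\xi$ is then $\delta_{(q_u,q_v)}\otimes\nu_q$. The first factor describes $(\xi_{u,I_u},\xi_{v,I_v})$, and $\nu_q$ is the law of the vector $\zeta$ of remaining coordinates. Put $\pi:=\lambda^{\otimes(m-2)}$, and let
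$$
\ell_j(\tau):=\prod_{0\le i\le d,\ i\ne j}\frac{\tau-i}{j-i},\qquad j=0,\dots,d,
$$
be the Lagrange polynomials for the nodes $0,\dots,d$.

The next lemma shows that moments of order $d$ do not reveal that $\zeta$ has coordinates below $T$. The correction step is in the spirit of the passage from almost $d$-wise independence to exact $d$-wise independence [2].

**Lemma 2.4.** *If $N$ is sufficiently large, then for all $u\ne v$ and $q\in\mathcal Q$ there is a function $D_q$ with $1/2\le D_q\le3/2$ and $\nu_q\sim_dD_q\pi$.*

*Proof.* For $r\in\mathbb R$, define $g_r(T+j):=(d+1)\ell_j(r-T)$. Lagrange interpolation gives $\delta_r\sim_dg_r\lambda$, and in particular $\int g_r\,d\lambda=1$. Integrals of monomials factor over product measures. Averaging over the indices $I_w$ with $w\ne u,v$ therefore gives
$$
\nu_q\sim_dD\pi,\qquad D(\zeta):=\prod_{w\in V\setminus\{u,v\}}\Big(\frac1N\sum_{i=1}^Ng_{q_w}(\zeta_{w,i})\Big).
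$$

Below, the positive constants $c_1,C_1,C_2$ do not depend on $N$. Under $\pi$, each of the $|V|-2$ factors of $D$ is an average of $N$ independent bounded variables with mean one. Hence $D$ is bounded uniformly in $N$, and Hoeffding's inequality [14] shows that
$$
H:=(D-1)\mathbf 1_{\{|D-1|>1/4\}}\quad\text{satisfies}\quad\int|H|\,d\pi\le C_1e^{-c_1N}.
$$

Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the polynomials of degree at most $d$. This space has an orthonormal basis of at most $m^d$ functions, each a product of at most $d$ nonconstant univariate orthonormal polynomials of $\lambda$. All basis functions are bounded by some $C_2$ on the support of $\pi$. On that support, for large $N$,
$$
|\Pi H|\le C_2^2m^dC_1e^{-c_1N}\le1/4.
$$
The function $D_q:=D-H+\Pi H$ satisfies $|D_q-1|\le1/2$. Moreover, $D_q\pi\sim_dD\pi$, since $H-\Pi H$ is orthogonal to all polynomials of degree at most $d$. There are finitely many triples $(u,v,q)$, so one $N$ serves for all. ∎

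Fix such an $N$, and define
$$
\varphi(\sigma):=3\sum_{j=1}^d|\ell_j(-\sigma)|,\qquad\sigma\ge0.
$$
This function is continuous, and $\varphi(\sigma)=O(\sigma)$ as $\sigma\to0$ because $\ell_j(0)=0$ for $j\ge1$. We can now state the two comparisons.

**Lemma 2.5.** *Let $f$ be a merit function for (5) such that any two finitely supported distributions $P\sim_dP'$ on $\Xi$ have a common $\rho$-optimal point. Let $u\ne v$ and $q\in\mathcal Q$.*

*(i) If $a_{vu}(q)\ge0$, then $\bar f_v(q)\le\rho\bar f_u(q)$.*

*(ii) Suppose that $u$ wins at $q$ and $a_{vu}(q)=-\sigma h$, where $\sigma,h>0$. Let $q^1,\dots,q^d\in\mathcal Q$ satisfy $a_{vu}(q^j)=jh$. Suppose also that $q,q^1,\dots,q^d$ all agree in coordinate $u$, or all agree in coordinate $v$. Then*
$$
\bar f_v(q)\le\rho\,\varphi(\sigma)\max_{1\le j\le d}\bar f_u(q^j).
$$

*Proof.* Condition on $(I_u,I_v)$, and write $s:=s^{v,I_v}$, $s':=s^{u,I_u}$, and $b:=(q_u,q_v)$.

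For (i), take $P:=\delta_b\otimes\nu_q$ and $P':=\delta_b\otimes D_q\pi$. Then $P\sim_dP'$ by Lemma 2.4. By (6), the vertex $s$ solves $\mathrm{VI}(\xi)$ on the support of $P'$. Lemma 2.3 gives
$$
\int f(s,\xi)\,dP\le\rho\int f(s',\xi)\,dP. \tag{8}
$$
Averaging over $(I_u,I_v)$ proves (i).

For (ii), put $b^j:=(q^j_u,q^j_v)$. The points $b,b^1,\dots,b^d$ lie on a line on which $a_{vu}/h$ is an affine coordinate, with respective values $-\sigma,1,\dots,d$. Let $b^0$ be the point where this coordinate is zero. It lies between $b$ and $b^1$, and hence in $[-B,B]^2$. Interpolation along the line gives
$$
\delta_b\sim_d\sum_{j=0}^d\ell_j(-\sigma)\delta_{b^j}.
$$
With $w_j:=3|\ell_j(-\sigma)|$, the measures
$$
\begin{aligned}
P&:=\delta_b\otimes\nu_q+\sum_{j=1}^dw_j\,\delta_{b^j}\otimes\nu_{q^j},\\
P'&:=\ell_0(-\sigma)\,\delta_{b^0}\otimes D_q\pi+\sum_{j=1}^d\delta_{b^j}\otimes\big(\ell_j(-\sigma)D_q+w_jD_{q^j}\big)\pi
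\end{aligned}
$$
therefore satisfy $P\sim_dP'$. The measure $P'$ is nonnegative, because $\ell_0(-\sigma)>0$ and the densities lie in $[1/2,3/2]$. Since $a_{vu}\ge0$ at $b^0,\dots,b^d$, the vertex $s$ solves $\mathrm{VI}(\xi)$ on the support of $P'$. Thus (8) holds again. Averaging over $(I_u,I_v)$ and dropping nonnegative terms on the left, we obtain
$$
\bar f_v(q)\le\rho\Big(\bar f_u(q)+\sum_{j=1}^dw_j\bar f_u(q^j)\Big).
$$
Finally, $\bar f_u(q)=0$ by (7). ∎

We apply these comparisons to the spiral.

**Theorem 2.6.** *Let $\kappa>1$, $1\le\rho<\kappa^2$, and $1\le d<\infty$. There is a problem of the form (5), with $\beta=1$ and $L=\kappa$, that has the following property. For every merit function, some finitely supported distributions $P\sim_dP'$ on $\Xi$ have no common $\rho$-optimal point.*

*Proof.* Choose $\eta>0$ such that $\Gamma:=\kappa^2/(1+\eta)^2>\rho$. Take $z_0\in\mathbb R^2$ with $\|z_0\|^2=2/\eta$, and let
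$$
z_k:=(1+\eta)^{-1}M_0^\top z_{k-1},\qquad k\ge1.
$$
The identities for $M_0$ imply
$$
\|z_k\|^2=\Gamma^k\|z_0\|^2,\qquad\langle M_0z_k,z_{k-1}-z_k\rangle=\eta\|z_k\|^2. \tag{9}
$$
For an integer $K\ge1$, put
$$
h:=\frac{\eta\|z_K\|^2}{2d},\qquad t:=\|z_0\|^2+2,\qquad t':=(\kappa+1)\|z_K\|^2+1+t+dh.
$$
As $K\to\infty$, we have $t/h=O(\Gamma^{-K})$, while $t'/h$ stays bounded. Since $\rho<\Gamma$, we can fix $K$ such that
$$
\rho^{K+2}\,\varphi(t/h)\,\varphi(t'/h)<1. \tag{10}
$$

Let $o$ be the origin of $\mathbb R^2$, and let $V:=\{o,z_0,\dots,z_K\}$. Let $\mathcal Q$ consist of the following vectors, for $j=1,\dots,d$.

| coordinate | $o$ | $z_0$ | $z_1,\dots,z_{K-1}$ | $z_K$ |
|---|---|---|---|---|
| $q^j$ | $-1$ | $0$ | $0$ | $jh$ |
| $p^j$ | $-1$ | $-t-jh$ | $0$ | $-t'$ |

Together with $N$ from Lemma 2.4, these choices determine problem (5). None of them depends on a merit function.

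The point $o$ wins at each $q^j$, since $a_{ou}(q^j)=q^j_u\ge0$ for $u\ne o$. The point $z_K$ wins at each $p^j$, since for $u\ne z_K$,
$$
a_{z_Ku}(p^j)\ge-(\kappa+1)\|z_K\|^2-1-(t+dh)+t'=0.
$$
Suppose that some merit function satisfies the hypothesis of Lemma 2.5, and put
$$
\Phi_1:=\max_j\bar f_{z_K}(q^j),\qquad\Phi_2:=\max_j\bar f_o(p^j).
$$
Because $a_{z_Ko}(q^j)<0$, relation (7) gives $\Phi_1>0$. We derive three inequalities.

First, (9) gives $a_{z_kz_{k-1}}(q^j)=\eta\|z_k\|^2-1\ge0$ for $1\le k<K$. For $k=K$, this quantity is
$$
\eta\|z_K\|^2-1-jh\ge\eta\|z_K\|^2/2-1\ge0.
$$
Applying Lemma 2.5(i) $K$ times yields
$$
\bar f_{z_K}(q^j)\le\rho^K\bar f_{z_0}(q^j). \tag{11}
$$

Second, $a_{z_0o}(q^j)=-t$ and $a_{z_0o}(p^i)=ih$. All vectors in $\mathcal Q$ agree in coordinate $o$. Lemma 2.5(ii) with $(v,u)=(z_0,o)$ therefore gives
$$
\bar f_{z_0}(q^j)\le\rho\,\varphi(t/h)\,\Phi_2. \tag{12}
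$$

Third, $a_{oz_K}(p^i)=-t'$ and $a_{oz_K}(q^j)=jh$. Lemma 2.5(ii) with $(v,u)=(o,z_K)$ gives
$$
\bar f_o(p^i)\le\rho\,\varphi(t'/h)\,\Phi_1. \tag{13}
$$

Combining (11)–(13), we obtain $\Phi_1\le\rho^{K+2}\varphi(t/h)\varphi(t'/h)\Phi_1$. This contradicts (10). ∎

A *rule of order $d$* assigns a point of $S$ to the moments of $P$ up to order $d$. It has *ratio $\rho$* if this point is $\rho$-optimal whenever $P$ has finite moments of order $\max\{d,2\}$. Theorems 2.2 and 2.6 give the answer to our question.

**Corollary 2.7.** *Fix $\kappa\ge1$ and an integer $d\ge1$. The smallest $\rho\ge1$ such that every SVIP satisfying Assumption 1 with $L/\beta\le\kappa$ admits a merit function and a rule of order $d$ with ratio $\rho$ is $\kappa^2$. It is attained by $f_{1/\beta}$ and the EV solution.*

**Remark 3.** The distributions $P'$ in the proof have optimal value zero. This is inessential when $f$ is continuous in $x$. Let $P_0$ be finitely supported on $\Xi$, with positive definite covariance and with no point that solves all of its scenarios. Replace $P$ and $P'$ by $(1-\varepsilon)P+\varepsilon P_0$ and $(1-\varepsilon)P'+\varepsilon P_0$. Both optimal values are then positive, and the moments still agree. For small $\varepsilon$ there is still no common $\rho$-optimal point, since a cluster point of such points as $\varepsilon\to0$ would be one for $P$ and $P'$.

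## 3. A two-person game with a random payoff matrix

The convexity theorem of [15] assumes strong monotonicity but no uniform Lipschitz bound. In the games considered there, the zero-sum payoff matrix is an affine function of an unbounded random vector. We show that this can remove every guarantee, in a fixed problem of small dimension.

**Example 1.** Two players choose $x^1,x^2\in\mathbb R^3_+$ and minimize, respectively,
$$
\tfrac12\|x^1\|^2+(x^1)^\top R(\xi)x^2-\mathbf 1^\top x^1,\qquad
\tfrac12\|x^2\|^2-(x^1)^\top R(\xi)x^2-\mathbf 1^\top x^2.
$$
Here $\mathbf 1=(1,1,1)^\top$, $\Xi=\mathbb R^3$, and
$$
R(\xi):=\begin{bmatrix}0&-\xi_3&\xi_2\\ \xi_3&0&-\xi_1\\ -\xi_2&\xi_1&0\end{bmatrix}.
$$
The equilibria solve (1) with $S=\mathbb R^6_+$ and
$$
F(x,\xi)=\big(x^1+R(\xi)x^2-\mathbf 1,\ \ x^2-R(\xi)^\top x^1-\mathbf 1\big).
$$
Assumptions 1(i) and 1(ii) hold with $\beta=1$.

In this section, the index $j$ is read modulo three. At $s^j:=(e_j,e_j)$, both blocks of $F$ equal $(\xi_{j+2}-1)e_{j+1}-(\xi_{j+1}+1)e_{j+2}$. Consequently,
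$$
s^j\text{ solves }\mathrm{VI}(\xi)\quad\Longleftrightarrow\quad\xi_{j+1}\le-1\ \text{ and }\ \xi_{j+2}\ge1. \tag{14}
$$

We need two lemmas. The first reduces the matching of all moments to a finite-dimensional problem. It is a variant of the classical discrete distributions with lognormal moments [5]; see also [6].

**Lemma 3.1.** *Let $1\le d\le\infty$, and let $\mathcal B\subset\mathbb R\setminus\{0\}$ be finite. There exist $r>1$ and probability measures $\lambda_b$, $b\in\mathcal B$, such that $\lambda_b$ is concentrated on $\operatorname{sgn}(b)[1,\infty)$ and, for every integer $0\le k\le d$,*
$$
\int\tau^k\,d\lambda_b(\tau)=\begin{cases}r^{k^2}&k\text{ even},\\ b\,r^{k^2}&k\text{ odd}.\end{cases}
$$
*If $d<\infty$, these measures are finitely supported.*

*Proof.* On bounded sequences indexed by the integers $0\le k\le d$, define
$$
(Ec)_k:=\sum_{l\ne k}r^{-(k-l)^2}c_l.
$$
In the supremum norm, this operator has norm at most $2/(r-1)$. Let $y_k:=1$ for even $k$ and $y_k:=|b|$ for odd $k$. By the Neumann series, $c:=(I+E)^{-1}y$ exists for large $r$ and converges uniformly to $y$ as $r\to\infty$. Choose $r$ so that $c$ is positive for every $b\in\mathcal B$, and set
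$$
\lambda_b:=\sum_lc_l\,r^{-l^2}\,\delta_{\operatorname{sgn}(b)r^{2l}}.
$$
Its $k$-th moment is $\operatorname{sgn}(b)^kr^{k^2}((I+E)c)_k=\operatorname{sgn}(b)^kr^{k^2}y_k$. The case $k=0$ shows that its mass is one. ∎

Define
$$
\Omega:=(\mathbb R\setminus\{0\})^3,\qquad\Omega_j:=\{b\in\Omega\mid b_{j+1}<0<b_{j+2}\}.
$$
A polynomial is *multi-affine* if it is affine in each variable separately. Combined with Lemma 3.1, the next lemma reflects the phenomenon, found by Minsky and Papert [18], that one polynomial inequality cannot describe an intersection of two half-spaces.

**Lemma 3.2.** *Let $\mu$ be a finitely supported nonnegative measure on $\Omega$ with $\int b_{j+2}\,d\mu<0$. There are finitely supported nonnegative measures $\mu'$ on $\Omega_j$ and $\nu$ on $\Omega_{j+1}$ such that $\int p\,d(\mu+\mu')=\int p\,d\nu$ for every multi-affine polynomial $p$.*

*Proof.* Let $\psi(b)\in\mathbb R^8$ list the multi-affine monomials of $b$. Let $\mathcal K$ be the convex cone generated by $\psi(\Omega_{j+1})$ and $-\psi(\Omega_j)$. We must show that $\int\psi\,d\mu\in\mathcal K$.

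The dual cone consists of the multi-affine polynomials $p$ that are nonnegative on $\Omega_{j+1}$ and nonpositive on $\Omega_j$. On $\Omega_{j+1}$, the variable $b_{j+1}$ is unbounded in both directions. Its coefficient in $p$ therefore vanishes on an open set, and hence identically. The same argument on $\Omega_j$ eliminates $b_j$. Thus $p$ is affine in $b_{j+2}$, and the sign conditions hold exactly when $p=-c\,b_{j+2}$ with $c\ge0$.

By the bipolar theorem, the closure of $\mathcal K$ is the half-space in which the coordinate corresponding to $b_{j+2}$ is nonpositive. A convex set in finite dimensions contains the interior of its closure, and $\int\psi\,d\mu$ lies in that interior. ∎

**Theorem 3.3.** *Consider Example 1, and let $\rho\ge1$ and $1\le d\le\infty$. There are three pairs of distributions $P_j\sim_dP'_j$, $j=1,2,3$, such that, for every merit function, at least one pair has no common $\rho$-optimal point. If $d<\infty$, the distributions are finitely supported.*

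*Proof.* Define $b^j\in\Omega_j$ by
$$
b^j_j:=-4\rho,\qquad b^j_{j+1}:=-1,\qquad b^j_{j+2}:=1,
$$
and let $\mu_j:=\delta_{b^j}+(2\rho)^{-1}\delta_{b^{j-1}}$. Since $j+2\equiv j-1$, we have $\int b_{j+2}\,d\mu_j=1-2<0$. Let $\mu'_j$ and $\nu_j$ be given by Lemma 3.2.

Apply Lemma 3.1 to the set of all coordinates of the atoms of these nine measures. Put $\Lambda_b:=\lambda_{b_1}\otimes\lambda_{b_2}\otimes\lambda_{b_3}$ and
$$
P_j:=\int\Lambda_b\,d(\mu_j+\mu'_j)(b),\qquad P'_j:=\int\Lambda_b\,d\nu_j(b).
$$
Every moment of $\Lambda_b$ of order at most $d$ is multi-affine in $b$. Hence $P_j\sim_dP'_j$, and division by their common mass makes them probability distributions. By (14), $s^j$ solves $\mathrm{VI}(\xi)$ for $\Lambda_b$-almost every $\xi$ whenever $b\in\Omega_j$.

Suppose that each pair has a common $\rho$-optimal point. By Lemma 2.3, $s^{j+1}$ is $\rho$-optimal for $P_j$. The numbers
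$$
g_j:=\int f(s^{j+1},\xi)\,d\Lambda_{b^j}
$$
are therefore finite. They are positive because, under $\Lambda_{b^j}$, the unique solution is $s^j\ne s^{j+1}$. The parts of $P_j$ that come from $\delta_{b^j}$ and $\mu'_j$ contribute nothing to the integral of $f(s^j,\cdot)$. Thus
$$
g_j\le\int f(s^{j+1},\xi)\,dP_j\le\rho\int f(s^j,\xi)\,dP_j=\tfrac12g_{j-1}.
$$
Going once around the cycle gives $g_1\le g_1/8$, a contradiction. ∎

**Remark 4.** A solution of (DRERM) with a moment ambiguity set depends only on the moments supplied, so Theorems 2.6 and 3.3 apply to it for every merit function. It still minimizes the worst-case expected residual. The theorems limit how close it can be guaranteed to come to the decision made with knowledge of the distribution.

## 4. Concluding remarks

We have determined the cost of replacing a distribution by finitely many moments in the ERM model. For strongly monotone Lipschitz mappings that are affine in the random vector, the best uniform ratio is $(L/\beta)^2$. The regularized gap function with $\alpha=1/\beta$ attains it from the mean alone. Neither another merit function nor further moments improve it. With an unbounded random payoff matrix, the ratio can be infinite even when all moments are known.

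Corollary 2.7 is a worst-case statement over problems, and the dimension of the instance in Theorem 2.6 depends on $\kappa$, $\rho$, and $d$. It remains open how much higher moments can improve the ratio when both $\kappa$ and the dimension are fixed.

## References

[1] R. P. Agdeppa, N. Yamashita, and M. Fukushima, Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem, *Pac. J. Optim.* 6 (2010), 3–19.

[2] N. Alon, O. Goldreich, and Y. Mansour, Almost $k$-wise independence versus $k$-wise independence, *Inform. Process. Lett.* 88 (2003), 107–110.

[3] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.* 30 (2005), 1022–1038.

[4] X. Chen, C. Zhang, and M. Fukushima, Robust solution of monotone stochastic linear complementarity problems, *Math. Program.* 117 (2009), 51–80.

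[5] T. S. Chihara, A characterization and a class of distribution functions for the Stieltjes–Wigert polynomials, *Canad. Math. Bull.* 13 (1970), 529–532.

[6] A. Cristi, M. Russo, and J. Zhang, Moment ambiguity and the limits of robust stochastic optimization, arXiv:2609.31090 (2026).

[7] E. Delage, S. Arroyo, and Y. Ye, The value of stochastic modeling in two-stage stochastic programs with cost uncertainty, *Oper. Res.* 62 (2014), 1377–1393.

[8] E. Delage and Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, *Oper. Res.* 58 (2010), 595–612.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970. (Theorems 6.3 and 14.1 give the two facts on convex sets used in Lemma 3.2.)

[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[11] R. Frongillo and I. A. Kash, Elicitation complexity of statistical properties, *Biometrika* 108 (2021), 857–879.

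[12] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992), 99–110.

[13] G. Gürkan, A. Y. Özge, and S. M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Program.* 84 (1999), 313–333.

[14] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[15] A. Hori, Y. Yamakawa, and N. Yamashita, Distributionally robust expected residual minimization for stochastic variational inequality problems, arXiv:2111.07500 (2021).

[16] R. Leipnik, The lognormal distribution and strong non-uniqueness of the moment problem, *Theory Probab. Appl.* 26 (1982), 850–852. (A further source for the discrete distributions behind Lemma 3.1.)

[17] M. J. Luo and G. H. Lin, Expected residual minimization method for stochastic variational inequality problems, *J. Optim. Theory Appl.* 140 (2009), 103–116.

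[18] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[19] G. Perakis, The "price of anarchy" under nonlinear and asymmetric costs, *Math. Oper. Res.* 32 (2007), 614–628.

[20] T. Roughgarden, Intrinsic robustness of the price of anarchy, *J. ACM* 62 (2015), Article 32.
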